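# Downsampling and Upweighting under Domain Label Noise: Sharp Guarantees without Squared Loss or Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Stromberg et al. (2024) proved that the worst-group accuracy (WGA) of downsampling and upweighting falls monotonically to that of empirical risk minimization (ERM) as domain annotations become noisier. Their theorem requires the squared loss and orthogonal class and domain directions. We remove both requirements. For every convex margin loss with increasing relative risk aversion, including the hinge, squared hinge and exponential losses, noise strictly lowers minority accuracy and strictly raises majority accuracy. Among smooth, strictly decreasing convex losses, this condition is also necessary. WGA therefore peaks at a single noise level, and when the groups have a common shape we give a formula for it that does not depend on the loss. Noise is uniformly harmful exactly when one inner product is nonpositive. Otherwise some noise helps, and it can yield the best linear classifier. The logistic loss violates our condition. We nevertheless prove the same conclusions for it wherever WGA is at least 1/2 in dimension three or more, and at all accuracies for Gaussian groups whose two directions meet at an angle between 60° and 120°.

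## 1 Introduction

Last-layer retraining (LLR) fits a new linear classifier on the frozen features of a pretrained network. It is an inexpensive way to raise worst-group accuracy, where a group is a pair of a class and a domain (Kirichenko et al., 2023). The usual recipe balances the groups, either by downsampling (DS) the large ones or by upweighting (UW) the small ones. Both methods read the domain annotations, which may be wrong.

Stromberg et al. (2024) analyzed annotations that are flipped with probability $p$. In a model with two classes and two domains, their main theorem states that DS and UW have equal WGA, which decreases in $p$ and reaches that of ERM at $p=1/2$. The proof differentiates the closed-form least-squares solution. It assumes that the mean shift between classes is orthogonal to the mean shift between domains.

Last layers are usually trained with classification losses that have no closed-form minimizer, and a network need not represent class and domain orthogonally. We determine what noise does without these two assumptions.

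### 1.1 Our Contributions

- **General losses and arbitrary angles (Theorem 3.6).** Under one condition on the loss, every group accuracy is strictly monotone in $p$, even when majority and minority groups have different scales and tails. For groups of a common shape, WGA peaks at an explicit noise level $p^*$ that is the same for all these losses.
- **A converse (Theorem 3.7).** The condition is necessary for smooth, strictly decreasing convex losses. Convexity alone does not suffice even for orthogonal Gaussian groups.
- **The logistic loss (Theorem 4.1).** A separate argument covers the loss used in the experiments of Stromberg et al.
- **The squared loss (Theorem 4.2).** We find the exact condition that replaces orthogonality, and we extend the orthogonal case to unequal priors wherever WGA is at least 1/2.

### 1.2 Related Works

The mixture model comes from Yao et al. (2022). Welfert et al. (2024) use it to compare DS, UW and mixup with clean annotations, again under squared loss and orthogonality. The closest result to ours is the theorem of Stromberg et al. (2024) described above.

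Several works show that exact balance need not be the best choice. Holstege et al. (2024) optimize the importance weights. Pan et al. (2026) study the accuracy-maximizing linear classifier for Gaussian features in independent blocks, and derive local gradients of its performance in the group proportions. Stromberg, Thrampoulidis and Sankar (2025) analyze class weights in the proportional regime. They derive an error-equalizing weight for the squared loss and show that it is optimal under the assumption that class errors are monotone in the weight. Sagawa et al. (2020) show that, for convex problems, some importance weights minimize the worst-group surrogate risk.

We use two classical ideas. Elliptical symmetry constrains the direction of a convex risk minimizer, as in Li and Duan (1989). Our condition on the loss is increasing relative risk aversion from utility theory (Pratt, 1964; Arrow, 1965), imposed here on the whole real line.

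**Our work** proves global monotonicity of the group *accuracies*. That a larger weight lowers a group's *surrogate risk* is elementary. This does not settle accuracy, because the risk also depends on the norm of the classifier.

## 2 Problem Setup

An example consists of a latent vector $X\in\mathbb R^m$ with $m\ge2$, a class $Y\in\{0,1\}$ and a domain $D\in\{R,B\}$. Group $(y,d)$ has prior $\pi^{(y,d)}>0$ and mean $\mu^{(y,d)}$. The classifier $\theta=(w,b)$ predicts $\hat Y=\mathbb 1\{w^TX+b>0\}$, and
$$\mathrm{WGA}(\theta)=\min_{y,d}P(\hat Y=Y\mid Y=y,D=d).$$
Write $\bar Y=2Y-1$, and let $\tilde D$ be the observed domain. We work in the population setting, where training minimizes
$$\mathbb E\big[\omega(Y,\tilde D)\,\ell\big(\bar Y(w^TX+b)\big)\big].\tag{1}$$
ERM takes $\omega=1$. The loss $\ell(u)=(1-u)^2$ gives the classifier of Stromberg et al. (2024).

### 2.1 Data Augmentation

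**Downsampling** discards examples at random until each observed group $(Y,\tilde D)$ has probability $1/4$, and then uses $\omega=1$. **Upweighting** keeps all examples and uses $\omega(y,d)=1/(4P(Y=y,\tilde D=d))$.

### 2.2 Domain Noise

The annotation $\tilde D$ is obtained by flipping $D$ with probability $p\in[0,1/2]$, independently of $(X,Y,D)$. Accuracy is always measured on the true groups.

## 3 Theoretical Guarantees

Define the domain imbalances of the two classes by
$$\delta^{(1)}=2P(D=R\mid Y=1)-1,\qquad \delta^{(0)}=2P(D=B\mid Y=0)-1.$$
The following reduction is due to Stromberg et al. (2024). We state it for general priors.

**Proposition 3.1.** *DS and UW both minimize the unweighted risk of a mixture of the true groups that has equal class priors and imbalances*
$$\delta^{(y)}(p)=\delta^{(y)}\,\frac{1-\rho^2}{1-\rho^2(\delta^{(y)})^2},\qquad \rho=1-2p.\tag{2}$$

*Proof.* Both methods give mass $1/4$ to each observed group. Within class $y$, code the true and observed domains as $S,\tilde S\in\{\pm1\}$, with $\mathbb ES=\delta^{(y)}$. Bayes' rule gives $\mathbb E[S\mid\tilde S=\pm1]=(\delta^{(y)}\pm\rho)/(1\pm\rho\delta^{(y)})$. The average of these two values is (2). ∎

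If $\delta^{(y)}>0$, then (2) increases strictly from $0$ to $\delta^{(y)}$ as $p$ goes from $0$ to $1/2$.

**Assumption 3.2.** The minority groups $(0,R)$ and $(1,B)$ have prior $\pi_0\in(0,1/4)$. The two majority groups have prior $1/2-\pi_0$.

Both imbalances then equal $\bar\delta:=1-4\pi_0$, and we write $\delta(p)$ for (2).

**Assumption 3.3.** In group $(y,d)$, $X=\mu^{(y,d)}+\Sigma^{1/2}\xi$ with $\Sigma$ positive definite. The vector $\xi$ has law $P_+$ in the majority groups and $P_-$ in the minority groups. These laws are spherically symmetric, with finite second moments, unbounded support and no atom at the origin.

Each law is a mixture of uniform distributions on spheres of unbounded radii. Hence the coordinate $\xi_1$ has an almost everywhere positive density. We denote its CDF by $\Phi_\pm$. The model is *homogeneous* if $P_+=P_-$, and we then write $\Phi$.

Stromberg et al. state their assumption for symmetric laws. Their proof uses a single CDF for all groups and all standardized projections, which is exactly our homogeneous case. Appendix E shows that symmetry alone is not enough.

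**Assumption 3.4.** The vector $\Delta_D=\mu^{(1,d)}-\mu^{(0,d)}$ does not depend on $d$, so $\Delta_C=\mu^{(y,B)}-\mu^{(y,R)}$ does not depend on $y$. These two vectors are linearly independent.

Let $\langle u,v\rangle=u^T\Sigma^{-1}v$, with norm $\|\cdot\|$, and define the *alignment*
$$\gamma=\langle\Delta_C,\Delta_D\rangle/\|\Delta_C\|^2 .$$
The earlier orthogonality assumption is $\gamma=0$. We allow every real $\gamma$.

**Definition 3.5.** A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, nonincreasing and differentiable at $0$ with $\ell'(0)<0$, and if $\mathbb E\ell(s+t\xi_1)<\infty$ for all real $s,t$ under $P_\pm$. Let $h$ be minus its right derivative. The loss has *increasing relative risk aversion* (IRRA) if, for every $s>1$, the ratio $h(su)/h(u)$ is nonincreasing in $u$ on $\{h>0\}$.

For a $C^2$ loss with $\ell'<0$, IRRA says that $-u\ell''(u)/\ell'(u)$ is nondecreasing. The exponential and hinge losses are IRRA, with ratios $e^{-(s-1)u}$ and $\mathbb 1\{u<1/s\}$. So is $(1-u)_+^k$ for $k>1$, with ratio $\big(s-\frac{s-1}{1-u}\big)_+^{k-1}$.

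For every admissible loss, DS and UW have the same unique minimizer $\theta^{(p)}$ (Lemma A.1), and $\theta^{(1/2)}=\theta_{\rm ERM}$. The two majority groups have a common accuracy $A_+(p)$, and the two minority groups have a common accuracy $A_-(p)$. Put $W(p)=\mathrm{WGA}(\theta^{(p)})$.

**Theorem 3.6.** *Let Assumptions 3.2–3.4 hold, and let $\ell$ be admissible and IRRA.*

*(i) The functions $A_\pm$ are continuous, and for all $p<p'$,*
$$A_-(p)>A_-(p')\quad\text{and}\quad A_+(p)<A_+(p').\tag{3}$$
*Hence there is a $p^*$ such that $W$ increases strictly on $[0,p^*]$ and decreases strictly on $[p^*,1/2]$. If $A_+(p^*)=A_-(p^*)$, then $\theta^{(p^*)}$ maximizes WGA over all linear classifiers.*

*(ii) In the homogeneous model,*
$$p^*=\begin{cases}0,&\gamma\le0,\\[2pt] \dfrac12-\dfrac12\sqrt{\dfrac{\bar\delta-\gamma}{\bar\delta(1-\gamma\bar\delta)}},&0<\gamma<\bar\delta,\\[8pt] 1/2,&\gamma\ge\bar\delta.\end{cases}\tag{4}$$
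*If moreover $0\le\gamma\le\bar\delta$, then*
$$W(p^*)=\max_\theta\mathrm{WGA}(\theta)=\Phi\big(\tfrac12\|\Delta_D-\gamma\Delta_C\|\big).\tag{5}$$

*Proof Sketch.* The direction of the minimizer lies on an arc between the directions that are best for the majority and for the minority. For a fixed direction, the group weights can be eliminated from the stationarity conditions, which leaves one equation for the norm. IRRA makes its solution unique, so the direction determines the weights. The direction is thus a continuous injective function of the imbalance, and must be monotone. Appendix A gives the proof.

In the homogeneous model, monotone degradation therefore holds **if and only if $\gamma\le0$**. When $\gamma\ge1-4\pi_0$, the earlier inequality is reversed: ERM strictly beats DS and UW at every $p<1/2$. Between these regimes, clean annotations are suboptimal and noise at level $p^*$ gives the best linear classifier.

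For example, take Gaussian groups of covariance $\Sigma$ with $\|\Delta_C\|=\|\Delta_D\|=2$, $\gamma=1/2$ and $\pi_0=1/50$. Under the exponential loss, WGA is about $0.76$ with clean annotations, $0.81$ at $p^*\approx0.04$, and $0.60$ for ERM.

The next result shows that the condition on the loss cannot be dropped.

**Theorem 3.7.** *(i) Let $\ell\ge0$ be convex and $C^2$ with $\ell'<0$. If $\ell$ is not IRRA, there is a model satisfying Assumptions 3.2–3.4 in which $\ell$ is admissible and $A_-(p)<A_-(1/2)$ for some $p$. Thus (3) holds in all such models if and only if $\ell$ is IRRA.*

*(ii) For the logistic loss, the model in (i) can be taken homogeneous and Gaussian.*

*(iii) For some smooth, strictly convex admissible loss, there is a homogeneous Gaussian model with $\gamma=0$ in which $W(p)<\mathrm{WGA}(\theta_{\rm ERM})$ for some $p$.*

*Proof Sketch.* We construct groups for which the equation for the norm has two solutions. Two different imbalances then give the same direction. See Appendix B.

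## 4 The Logistic and Squared Losses

By Theorem 3.7(ii), a guarantee for the logistic loss needs some restriction. Either of the following suffices.

**Theorem 4.1.** *Let Assumptions 3.2–3.4 hold, and let $\ell(u)=\log(1+e^{-u})$.*

*(i) Suppose that $\Phi_\pm$ have unimodal densities, which is automatic when $m\ge3$. Then (3) holds for all $p<p'$ with $\max\{W(p),W(p')\}\ge1/2$. In the homogeneous model, with $p^*$ as in (4), such pairs satisfy $W(p)<W(p')$ if $p'\le p^*$, and $W(p)>W(p')$ if $p\ge p^*$. In that model (5) also holds for $0\le\gamma\le\bar\delta$.*

*(ii) Suppose that $P_+=P_-=\mathcal N(0,I)$ and*
$$|\langle\Delta_C,\Delta_D\rangle|\le\tfrac14\big(\|\Delta_C\|^2+\|\Delta_D\|^2\big).\tag{6}$$
*Then every conclusion of Theorem 3.6 holds.*

*Proof Sketch.* The monotonicity that IRRA supplies can fail only for a group with accuracy below $1/2$. Under (6), the contribution of the other group outweighs that failure. See Appendix C.

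Condition (6) holds whenever the angle between $\Delta_C$ and $\Delta_D$ lies in $[60^\circ,120^\circ]$. In particular, the monotone degradation found by Stromberg et al. holds for logistic regression on their Gaussian groups with no further assumption.

The squared loss is not admissible, because it penalizes large correct margins. This adds a second boundary to the range of monotone degradation.

**Theorem 4.2.** *Let Assumptions 3.3 and 3.4 hold in a homogeneous model with $\mathrm{Cov}(\xi)=I$, and let $\ell(u)=(1-u)^2$.*

*(i) Under Assumption 3.2, $W$ is strictly decreasing for every $\pi_0\in(0,1/4)$ if and only if*
$$-1-4/\|\Delta_C\|^2\le\gamma\le0.$$

*(ii) Let $\gamma=0$, and allow any priors with $\delta^{(0)},\delta^{(1)}\ge0$, not both zero. Then $W(p)>W(p')$ for all $p<p'$ with $\max\{W(p),W(p')\}\ge1/2$. The endpoint $p=1/2$ is class-balanced ERM.*

Appendix D proves this from the least-squares solution.

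## 5 Discussion

Domain noise acts on DS and UW by restoring part of the original imbalance. Whether this hurts depends on the geometry of the features. For $0\le\gamma<1$ in the homogeneous model, the best imbalance is $\gamma$ for every admissible loss. Orthogonality is the case in which this imbalance is zero.

Thus a WGA that rises under mild annotation noise need not be a sampling artifact. It can indicate that full balancing gives the minority too much weight. With clean annotations, the same gain is available by giving the majority and minority total weights in the ratio $(1+\gamma):(1-\gamma)$.

## 6 Broader Impacts and Limitations

Our results concern population minimizers with two classes, two domains and proportional group covariances. They do not certify the fairness of a model trained on finite data. Appendix E extends Theorems 3.6 and 4.1 to a ridge penalty on whitened features for the hinge, squared hinge and logistic losses, but we do not treat $\ell_1$ penalties. Unequal minority priors are covered only for the squared loss. We do not claim that the constant in (6) is optimal.

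## A Proof of Theorem 3.6

The proof has five steps, of which only the fourth uses IRRA.

1. The minimizer is unique and continuous in the imbalance (Lemma A.1).
2. Its direction lies on an arc, and its norm solves a scalar equation (Lemma A.2).
3. If that solution is unique, the direction moves monotonically (Lemma A.3).
4. IRRA gives this uniqueness (Lemma A.4).
5. The alignment determines which group is worst (Lemma A.5).

**Coordinates.** Subtract the average of the four group means from $X$, and multiply by $\Sigma^{-1/2}$. This only reparametrizes the classifiers. We use $\cdot$ and $|\cdot|$ for the Euclidean product and norm in the new coordinates. Set
$$a=\tfrac12\Sigma^{-1/2}\Delta_D,\qquad c=-\tfrac12\Sigma^{-1/2}\Delta_C,\qquad z_\pm=a\pm c,$$
so that $a\cdot c=-\gamma|c|^2$. The vector $\bar YX$ is distributed as $Z_i=z_i+\xi$ with $\xi\sim P_i$, where $i=+$ in a majority group and $i=-$ in a minority group. By Proposition 3.1, the objective is $L_{\delta(p)}$, where
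$$L_\delta(w,b)=\sum_{i=\pm}\frac{q_i}{2}\,\mathbb E\big[\ell(w\cdot Z_i+b)+\ell(w\cdot Z_i-b)\big],\qquad q_\pm=\frac{1\pm\delta}2 .$$
We study it for all $\delta\in[-1,1]$.

**Lemma A.1.** *For admissible $\ell$, $L_\delta$ has a unique minimizer. It has the form $(w_\delta,0)$, where $w_\delta$ is nonzero and continuous in $\delta$.*

*Proof.* The objective is finite and convex, and
$$\nabla_wL_\delta(w,0)=-\sum_iq_i\,\mathbb E[h(w\cdot Z_i)Z_i].\tag{7}$$
Indeed, $\ell$ is almost surely differentiable at $w\cdot Z_i$, since that variable either has a density or is identically zero. By convexity, the difference quotients lie between the integrable quotients with steps $\pm1$, so dominated convergence applies.

We have $\ell(u)\ge h(0)\max(-u,0)$. Substituting this bound in the term of either index $i$ gives a continuous, positively homogeneous function of $(w,b)$ that is positive away from the origin. Hence $L_\delta(w,b)\ge\epsilon|(w,b)|$ for some $\epsilon>0$ independent of $\delta$. Since $L_\delta(0,0)=\ell(0)$, minimizers exist and lie in a fixed ball. None has $w=0$, because $L_\delta(0,b)\ge L_\delta(0,0)$ and (7) equals $-h(0)(a+\delta c)\ne0$ at $w=0$.

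The loss is not affine on $[0,\infty)$, so there is a $v_0>0$ in no neighborhood of which it is affine. Let $(w,b)$ and $(w',b')$ be minimizers, and fix $i$ with $q_i>0$. Convexity holds with equality at their midpoint. Thus, for each sign, the functions
$$z\mapsto w\cdot z\pm b-v_0\quad\text{and}\quad z\mapsto w'\cdot z\pm b'-v_0$$
have strictly opposite signs at $Z_i$ with probability zero. A nonempty intersection of two open half-spaces in $\mathbb R^m$ is open, convex and unbounded. It meets every large sphere around $z_i$, and so has positive probability. The two functions therefore never have opposite signs, which forces
$$(w',\pm b'-v_0)=\lambda(w,\pm b-v_0),\qquad\lambda=|w'|/|w|.$$
Adding the equations for the two signs gives $\lambda=1$, so the minimizers coincide.

Finally, $b=0$ because $L_\delta$ is even in $b$. Continuity follows from uniqueness, boundedness of the minimizers and joint continuity of $L$. ∎

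For $\tau\in\mathbb R$, define
$$e(\tau)=\frac{a+\tau c}{|a+\tau c|},\qquad t_\pm(\tau)=e(\tau)\cdot z_\pm .$$
As $\tau$ increases, $e(\tau)$ turns strictly monotonically through an open half circle. Since $t_\pm(\tau)$ is $|z_\pm|$ times the cosine of the angle between $e(\tau)$ and $e(\pm1)$,
$$t_\pm\text{ increases strictly on }(-\infty,\pm1]\text{ and decreases strictly on }[\pm1,\infty).\tag{8}$$
For $U=t+\xi_1$ with $\xi\sim P_i$, put
$$g_i(r,t)=\mathbb E\,h(rU)>0,\qquad M_i(r,t)=\frac{\mathbb E[U\,h(rU)]}{g_i(r,t)}.$$
Because $h$ is nonincreasing, $M_i(r,t)\le t$ for $r\ge0$. For $\tau\in[-1,1]$, set $\alpha_\pm=(1\pm\tau)/2$ and
$$G_\tau(r)=\sum_i\alpha_iM_i(r,t_i(\tau)).$$
This function does not involve $\delta$.

**Lemma A.2.** *A vector $w$ equals $w_\delta$ if and only if $w=re(\tau)$ for some $r>0$ and $\tau\in[-1,1]$ with*
$$G_\tau(r)=0\quad\text{and}\quad q_i\propto\frac{\alpha_i}{g_i(r,t_i(\tau))}\quad(i=\pm).\tag{9}$$
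*The resulting function $\tau(\delta)$ is continuous, with $\tau(\pm1)=\pm1$. The group accuracies are $\Phi_\pm(t_\pm(\tau(\delta)))$.*

*Proof.* Write $w=re$ with $|e|=1$, and let $t_i=e\cdot z_i$. By symmetry, the component of $\xi$ orthogonal to $e$ has conditional mean zero given $e\cdot\xi$. Hence (7) equals
$$-\sum_iq_ig_i\,(z_i-t_ie+M_ie).$$
Define $\alpha_i=q_ig_i/\sum_jq_jg_j$ and $\tau=\alpha_+-\alpha_-$. Separating the components along and orthogonal to $e$, we see that the gradient vanishes exactly when
$$\sum_i\alpha_iM_i=0\quad\text{and}\quad a+\tau c=\Big(\sum_i\alpha_it_i\Big)e.$$
In that case $\sum_i\alpha_it_i\ge\sum_i\alpha_iM_i=0$ and $a+\tau c\ne0$, so $e=e(\tau)$ and (9) holds. Conversely, (9) gives both equations, and a stationary point of the convex function $L_\delta(\cdot,0)$ is its minimizer.

The map $e$ is a homeomorphism from $[-1,1]$ onto its image, so $\tau(\delta)$ is continuous. The endpoint values hold because $\alpha_i=0$ exactly when $q_i=0$. The accuracy is $P(t_i+\xi_1>0)=\Phi_i(t_i)$. ∎

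**Lemma A.3.** *If $G_{\tau(\delta)}$ has only one positive zero, then $\tau(\delta')-\tau(\delta)$ has the strict sign of $\delta'-\delta$ for every $\delta'\ne\delta$.*

*Proof.* By (9), the value $\tau(\delta)$ determines $r$ and then $q_\pm$. So this value is attained only at $\delta$. Suppose that $\delta'<\delta$ and $\tau(\delta')\ge\tau(\delta)$. Since $\tau(-1)=-1$, the intermediate value theorem shows that the value is also attained in $[-1,\delta']$, a contradiction. The case $\delta'>\delta$ is symmetric. ∎

**Lemma A.4.** *If $\ell$ is IRRA, then $M_i(r,t)$ is strictly decreasing in $r>0$.*

*Proof.* Fix $s>1$. Let $\nu$ be the law of $U$ reweighted in proportion to $h(rU)$. It is equivalent to Lebesgue measure on the open interval $I=\{u:h(ru)>0\}$, which contains $(-\infty,0]$. Put $\Lambda(u)=h(sru)/h(ru)$ on $I$. Outside $I$ we have $h(sru)=0$, and therefore
$$M_i(sr,t)-M_i(r,t)=\frac{\mathrm{Cov}_\nu(U,\Lambda(U))}{\mathbb E_\nu\Lambda(U)}.\tag{10}$$
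Since $\Lambda$ is nonincreasing, this is negative unless $\Lambda$ is constant on $I$. The constant would be $\Lambda(0)=1$. Iterating from a positive $u\in I$ would give $h(s^jru)=h(ru)>0$ for all $j$. This is impossible, because $\ell\ge0$ forces $h(v)\to0$ as $v\to\infty$. ∎

**Lemma A.5.** *Let $\ell$ be admissible. If $A_+(p)=A_-(p)$, then $\theta^{(p)}$ maximizes WGA over linear classifiers. In the homogeneous model, the numbers*
$$A_+(p)-A_-(p),\qquad\tau(\delta(p))-\gamma,\qquad\delta(p)-\gamma$$
*have the same sign, which may be zero.*

*Proof.* A constant classifier has WGA zero. A classifier with unit direction $e'$ and any intercept has WGA at most $\min_i\Phi_i(e'\cdot z_i)$. If this exceeded $A_+=A_-$, then $e'\cdot z_i>t_i$ for both $i$. Averaging with weights $\alpha_i$ would give $e'\cdot(a+\tau c)>|a+\tau c|$, which is impossible.

For the second claim, the definition of $t_\pm$ and (9) give
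$$t_+-t_-=\frac{2|c|^2(\tau-\gamma)}{|a+\tau c|},\qquad\frac{1+\tau}{1-\tau}=\frac{1+\delta}{1-\delta}\cdot\frac{g(r,t_+)}{g(r,t_-)},$$
where $g=g_+=g_-$ is nonincreasing in $t$. If $\tau>\gamma$, then $t_+>t_-$, so $\delta\ge\tau>\gamma$. If $\tau<\gamma$, then likewise $\delta\le\tau<\gamma$. If $\tau=\gamma$, then $\delta=\tau$. ∎

**Completing the proof.** By Lemma A.4, every $G_\tau$ is strictly decreasing. By Lemma A.3, $\tau(\delta(p))$ is then strictly increasing in $p$. Lemma A.2 and (8) give continuity and (3).

Take $p^*$ to be the zero of the increasing function $A_+-A_-$. If there is no zero, take $p^*=0$ when the function is positive and $p^*=1/2$ when it is negative. Together with Lemma A.5, this proves (i).

In the homogeneous model, Lemma A.5 locates the zero at $\delta(p)=\gamma$. Solving (2) gives (4). At that point $\tau=\gamma$ and $t_+=t_-=|a+\gamma c|$, which gives (5). ∎

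## B Proof of Theorem 3.7

**Lemma B.1.** *Let $\ell$ be $C^1$ and admissible for $P_\pm$. Suppose that real numbers $t_\pm$ and positive weights $\alpha_\pm$ with sum one are such that $G(r)=\sum_i\alpha_iM_i(r,t_i)$ satisfies*
$$G(r_1)<0<G(r_2)\quad\text{for some }0<r_1<r_2.\tag{11}$$
*For orthonormal vectors $e,n$ and any $H>0$, let*
$$z_+=t_+e+\alpha_-Hn,\qquad z_-=t_-e-\alpha_+Hn.$$
*After possibly exchanging $(z_+,P_+)$ and $(z_-,P_-)$, there are $\pi_0$ and $p$ with $A_-(p)<A_-(1/2)$.*

*Proof.* We have $G(0)=\sum_i\alpha_it_i\ge G(r_2)>0$. Hence $z_+$ and $z_-$ are linearly independent, and $\sum_i\alpha_iz_i$ is a positive multiple of $e$. So $e=e(\tau_0)$ and $G=G_{\tau_0}$ for $\tau_0=\alpha_+-\alpha_-$.

By dominated convergence, $G$ is continuous on $[0,r_2]$. It therefore has zeros $r'<r_1<r''$. By Lemma A.2, $r'e$ and $r''e$ are the minimizers for two imbalances. If $\tau(\cdot)$ were nondecreasing, it would equal $\tau_0$ between them. The continuous function $|w_\delta|$ would take the value $r_1$ there, forcing $G(r_1)=0$. Thus $\tau(\cdot)$ fails to be nondecreasing on $[0,1)$ or on $(-1,0]$.

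Exchanging the groups replaces $\tau(\delta)$ by $-\tau(-\delta)$. We may therefore assume that $\tau(\delta)>\tau(\delta')$ for some $0\le\delta<\delta'<1$. Choose $\pi_0$ with $\bar\delta=\delta'$ and $p$ with $\delta(p)=\delta$, and apply (8). ∎

**Part (i).** Since IRRA fails, there are $s>1$ and $t\ne0$ such that $h(su)/h(u)$ has positive derivative at $u=t$. Let $P_+$ be uniform on a sphere so small that this derivative is positive, and $u$ has the sign of $t$, throughout the support of $t+\xi_1$. Identity (10) gives $M_+(1,t)<M_+(s,t)$, and both numbers have the sign of $t$.

Set $t_\pm=\pm t$, and choose the weights so that $\alpha_-t/\alpha_+$ lies strictly between these two numbers. Let $P_-$ be uniform on a sphere of radius $\epsilon$. Then $|M_-(r,-t)+t|\le\epsilon$ for all $r$, so $G(1)<0<G(s)$ when $\epsilon$ is small.

It remains to make the supports unbounded. Let $Q$ be the spherical law that puts mass proportional to $2^{-j}/(1+\ell(-j^2))$ on radius $j$, for $j\ge1$. It has finite second moments and satisfies the integrability condition of Definition 3.5. Mix a small amount of $Q$ into each of $P_\pm$. The expectations defining $M_\pm$ are affine in the mixing weight, so the two strict inequalities persist. Lemma B.1 applies.

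**Parts (ii) and (iii).** Let $P_\pm=\mathcal N(0,I)$, and suppose that $k=-h'/h$ is bounded and continuous. Gaussian integration by parts gives
$$M_i(r,t)=t-r\,\frac{\mathbb E[k(rU)h(rU)]}{\mathbb E\,h(rU)}.$$
Choose $u_\pm$ with $\sum_i\alpha_iu_i=0$, and set $t_i=u_i/\epsilon+\epsilon\beta$. Since $h$ grows at most exponentially, dominated convergence gives, for each $s>0$,
$$\lim_{\epsilon\downarrow0}\frac{G(\epsilon s)}\epsilon=\beta-s\sum_i\alpha_ik(su_i).\tag{12}$$

For the logistic loss, $k(u)=1/(1+e^{-u})$. Take $u_+=99$, $u_-=-1$, $\alpha_+=0.01$ and $\beta=0.2$. The subtracted term in (12) exceeds $0.26$ at $s=1$ and is below $0.09$ at $s=5$. So (11) holds for small $\epsilon$, which proves (ii).

For (iii), let $\ell(u)=\int_u^\infty\exp(-\arctan v-v/100)\,dv$, so that $k(u)=1/(1+u^2)+1/100$. Take $u_\pm=\pm1$, $\alpha_\pm=1/2$ and $\beta=0.4$. The limit (12) is $-0.11$ at $s=1$ and $0.07$ at $s=3$. Fix $\epsilon$ for which (11) holds, and then increase $\alpha_+$ slightly while preserving (11). In Lemma B.1,
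$$4\,a\cdot c=|z_+|^2-|z_-|^2=4\beta-(\alpha_+-\alpha_-)H^2 .$$
Choose $H$ to make this zero. Then $\gamma=0$, also after exchanging the groups, and Lemma A.5 gives $W=A_-$. ∎

## C Proof of Theorem 4.1

Let $\sigma(v)=1/(1+e^{-v})$ and $\psi(v)=v\sigma(v)$, so that $h(v)=\sigma(-v)$. Fix a group and drop its index. Let $V=r(t+\xi_1)$, let $\nu$ be its law reweighted in proportion to $\sigma(-V)$, and let $\bar v=\mathbb E_\nu V=rM(r,t)$. Finite second moments allow differentiation under the expectation, which gives
$$\partial_rM=-\frac K{r^2},\qquad K:=\mathrm{Cov}_\nu(V,\psi(V))=\frac{\mathbb E[(V-\bar v)V\sigma'(V)]}{g}.\tag{13}$$

**Lemma C.1.** *If $\xi_1$ has a symmetric unimodal density and $t\ge0$, then $K>0$.*

*Proof.* The function $\psi$ is negative on $(-\infty,0)$ and increases strictly from zero on $[0,\infty)$. If $\bar v\ge0$, then $(v-\bar v)(\psi(v)-\psi(\bar v))>0$ for all $v\ne\bar v$, so $K>0$.

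If $\bar v<0$, then $gK=\mathbb E[V^2\sigma'(V)]+|\bar v|\,\mathbb E[V\sigma'(V)]$. The first term is positive. The second is nonnegative, because $\sigma'$ is even and the density of $V$ is at least as large at $v>0$ as at $-v$. ∎

**Lemma C.2.** *Let $\xi_1\sim\mathcal N(0,1)$ and $J=\min\{r^2/10,\,3/4\}$. If $M\ge0$, then $K\ge\frac{40}{23}J$. If $t<0$, then $K\ge-J$.*

*Proof.* Writing a covariance with two independent copies shows that $\mathrm{Cov}_\nu(V,f(V))/\mathrm{Var}_\nu V$ lies between $\inf f'$ and $\sup f'$. The density of $\nu$ is proportional to $e^{-F}$, where $F''=r^{-2}+\sigma'\in[r^{-2},r^{-2}+1/4]$. Integration by parts gives $\mathrm{Cov}_\nu(V,F'(V))=1$. Hence
$$\frac{4r^2}{4+r^2}\le\mathrm{Var}_\nu V\le r^2.\tag{14}$$

*The case $M\ge0$.* Since $\sigma(-v)=e^{-v/2}/(2\cosh(v/2))$, the density of $\nu$ is an even function times $e^{\beta v}$, with $\beta=t/r-1/2$. Thus
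$$\mathbb E_\nu\big[V\,\big|\,|V|\big]=|V|\tanh(\beta|V|),$$
and $M\ge0$ forces $\beta\ge0$. Write $\psi(v)=v/2+(v/2)\tanh(v/2)$. The second summand and the conditional mean above are both nondecreasing functions of $|V|$, so their covariance is nonnegative. Therefore
$$K\ge\tfrac12\mathrm{Var}_\nu V\ge\frac{2r^2}{4+r^2}\ge\frac{40}{23}J,$$
where the last step is checked separately for $r^2\le15/2$ and $r^2\ge15/2$.

*The case $t<0$.* The inequality $\psi'(-x)\ge-1/10$ is equivalent to $e^x+11e^{-x}+12-10x\ge0$. The left side is convex, with minimum $24-10\log11>0$ at $e^x=11$. So (14) gives $K\ge-r^2/10$.

For the other bound, let $\phi$ be the standard normal density. We have $g\ge\mathbb E\sigma(-r\xi_1)=1/2$ and $\mathbb E[\xi_1\sigma(-V)]\ge-\phi(0)\ge-0.4$. Hence $-r(|t|+0.8)\le\bar v<0$. The integrand in (13) is negative only when $\bar v<V<0$, so
$$-gK\le\int_0^{|\bar v|}x\sigma'(x)\,\frac{|\bar v|-x}{r}\,\phi\Big(|t|-\frac xr\Big)dx\le\Big(\sup_y\,(y+0.8)\phi(y)\Big)\int_0^\infty x\sigma'(x)\,dx .$$
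The last integral is $\log2<0.7$. Also $y+0.8\le\sqrt{1.64}\sqrt{1+y^2}\le1.3\,e^{y^2/2}$, so the supremum is at most $0.52$. Thus $K\ge-2(0.52)(0.7)>-3/4$. ∎

**Part (i).** A coordinate of the uniform law on the unit sphere has density proportional to $(1-x^2)^{(m-3)/2}$ on $(-1,1)$. For $m\ge3$ this is nonincreasing in $|x|$, and so are its scale mixtures. This proves the remark on unimodality.

At a noise level with $W\ge1/2$, both $t_\pm$ are nonnegative. Lemma C.1 and (13) show that the corresponding $G_\tau$ is strictly decreasing. Lemma A.3 compares this noise level with every other one, and (8) gives (3). The remaining claims follow from Lemma A.5, which gives $W=A_+$ when $\delta(p)\le\gamma$ and $W=A_-$ when $\delta(p)\ge\gamma$.

**Part (ii).** We show that $G_\tau'(r)<0$ whenever $G_\tau(r)\ge0$. If both $t_\pm$ are nonnegative, this follows from Lemma C.1. Otherwise, by symmetry, suppose that $t_-<0$.

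Condition (6) places both $|z_\pm|^2$ between $\frac12(|a|^2+|c|^2)$ and $\frac32(|a|^2+|c|^2)$, so $|z_+|\le\sqrt3\,|z_-|$. Since
$$0>z_-\cdot(\alpha_+z_++\alpha_-z_-)\ge\alpha_-|z_-|^2-\alpha_+|z_+||z_-|,$$
we get $\alpha_-<\sqrt3\,\alpha_+$. Moreover, $M_-\le t_-<0$ and $G_\tau(r)\ge0$ force $M_+\ge0$. Lemma C.2 and $40/23>\sqrt3$ now give
$$-r^2G_\tau'(r)=\alpha_+K_++\alpha_-K_-\ge\Big(\frac{40}{23}\alpha_+-\alpha_-\Big)J>0 .$$
Thus every $G_\tau$ has at most one positive zero. This was the only use of IRRA in Appendix A. ∎

## D Proof of Theorem 4.2

We extend the least-squares computation of Stromberg et al. (2024). In our coordinates $X=\bar Ya+Sc+\xi$, where $S=1$ in domain $R$ and $S=-1$ in domain $B$. Let $x_y=\delta^{(y)}(p)$, and put
$$\delta=\frac{x_1+x_0}2,\qquad\eta=\frac{x_1-x_0}2,\qquad\kappa=1-\frac{x_0^2+x_1^2}2,\qquad C=|c|^2 .$$
Under the mixture of Proposition 3.1, $\mathbb EX=\eta c$, $\mathrm{Cov}(X,\bar Y)=a+\delta c$, and
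$$\mathrm{Cov}(X)=I+\kappa cc^T+(a+\delta c)(a+\delta c)^T.$$
By the Sherman–Morrison formula, the least-squares solution is a positive multiple of $(w,-\eta\,w\cdot c)$, where
$$w=(I+\kappa cc^T)^{-1}(a+\delta c)=a+\tau c,\qquad\tau=\gamma+\frac{\delta-\gamma}{1+C\kappa}.\tag{15}$$
The mean margin of a group is $w\cdot a+\bar Y(S-\eta)\,w\cdot c$, and $w\cdot c=C(\tau-\gamma)$. Hence
$$W=\Phi\left(\frac{w\cdot a-(1+|\eta|)\,C\,|\tau-\gamma|}{|w|}\right).\tag{16}$$

**Part (i).** Here $\eta=0$ and $\kappa=1-\delta^2$. So $W=\Phi(t_-(\tau))$ when $\delta\ge\gamma$, and $W=\Phi(t_+(\tau))$ when $\delta\le\gamma$. We must decide when $W$ is strictly decreasing in $\delta\in[0,1)$. Note that $\tau(0)=\gamma C/(1+C)$, $\tau'(0)>0$ and $\tau(1)=1$.

If $\gamma\le0$, then (15) is strictly increasing in $\delta$, and $W=\Phi(t_-(\tau))$. By (8), $W$ is strictly decreasing exactly when $\tau(0)\ge-1$. This is the condition $\gamma\ge-1-1/C$, and $C=\|\Delta_C\|^2/4$.

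If $\gamma>0$ and $\tau(0)<1$, then $W$ increases near $\delta=0$ by (8). If $\tau(0)\ge1$, then $\gamma>1$, so $W=\Phi(t_+(\tau))$ on all of $[0,1]$. This continuous function attains its maximum at $\delta=1$, so it cannot decrease strictly on $[0,1)$.

**Part (ii).** With $\gamma=0$, the argument of $\Phi$ in (16) is $N/|w|$, where
$$N=|a|^2-\frac{C\,\delta(1+|\eta|)}{1+C\kappa},\qquad|w|^2=|a|^2+\frac{C\delta^2}{(1+C\kappa)^2}.$$
The quantity $\delta(1+|\eta|)=(x_0+x_1)/2+|x_1^2-x_0^2|/4$ is strictly increasing in each $x_y\in[0,1)$, and $\kappa$ is decreasing in each. So $N$ decreases strictly with $p$, while $|w|$ increases. The hypothesis on $W$ gives $N(p)\ge0$, and therefore
$$\frac{N(p)}{|w(p)|}\ge\frac{N(p)}{|w(p')|}>\frac{N(p')}{|w(p')|}.\qquad∎$$

## E Additional Remarks

**Ridge regularization.** Add $\frac\lambda2w^T\Sigma w$ to (1), with $\lambda\ge0$. Suppose that $h(su)\le s\,h(u)$ for all $u$ and all $s>1$, as holds for the hinge, squared hinge and logistic losses. Then Theorems 3.6 and 4.1 remain true, with the same formula (4).

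To see this, note that the proof of Lemma A.1 still applies. The gradient in Lemma A.2 gains the term $\lambda re$, which amounts to replacing $M_i$ by $M_i-\lambda r/g_i\le t_i$. The hypothesis on $h$ makes $r/g_i(r,t)$ nondecreasing in $r$. We have thus subtracted a nonnegative, nondecreasing function from $G_\tau$. This preserves both strict monotonicity and the property that $G_\tau'<0$ wherever $G_\tau\ge0$. Lemmas A.3 and A.5 are unchanged.

**Symmetry alone is insufficient.** Take the squared loss with $\Sigma=I$, $a=(0.9,0)$, $c=(0,0.5)$ and $\pi_0=1/20$, so that $\gamma=0$. Let $\xi$ be uniform on $\{\pm1\}^2$. Formula (15) uses only second moments. It gives the direction $(1,0)$ for DS at $p=0$, and a direction $(1,s)$ with $0.40<s<0.41$ for ERM. Checking the four values of $\xi$ shows that DS has WGA $1/2$ and ERM has WGA $3/4$, with no point on either decision boundary.

Now replace $\xi$ by $\sqrt{1-\epsilon^2}\,\xi+\epsilon\zeta$, with $\zeta$ an independent standard normal vector. Both classifiers are unchanged, and every projection is symmetric with a strictly increasing CDF. For small $\epsilon$, ERM still has the larger WGA. A condition beyond symmetry, such as Assumption 3.3, is therefore needed even for the squared loss with orthogonal directions.
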